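# Hazardous Inspection with Several Hidden Stages, Missed Detections and Aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler proved that threshold inspection policies are optimal for a device that inspection may damage, assuming one impaired state, perfect inspection and constant parameters. We allow any finite number of impaired stages, inspections that can miss an impairment, and parameters that vary with age. Under an exchange condition, which in Butler's model follows from his inequality $\alpha_0\ge\alpha_1\beta$, a threshold policy is optimal and the entire optimal schedule is monotone in the odds of impairment. Under the same condition, finite-horizon problems with rational data can be solved exactly in polynomial time. Without it, monotonicity can fail and the problem is NP-hard. For constant parameters, and under an additional stability condition, we also characterize the optimal long-run inspection frequencies.

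## 1. Introduction

This paper concerns a device that deteriorates out of sight. It may become impaired, pass through several stages of impairment, and then fail. Finding an impairment allows treatment that extends the device's life. An inspection can overlook an impairment, however, and it can also create one. We ask when to inspect so as to maximize expected lifetime.

Radiographic screening is the natural example. Tumours grow through stages, small ones are easily missed, and both incidence and radiation risk depend on age. A negative test then does not clear the patient, so the best decision depends on the dates of all earlier tests.

Butler [5] solved the case of one stage, perfect inspection and constant parameters. His main result [5, Theorem 4] says that, when $\alpha_0>\alpha_1\beta$ and $\gamma>\alpha_1\beta$, one should inspect exactly when the time since the last inspection has reached a critical number. (The parameters are recalled in Section 2.) Wattanapanom and Shaw [15] studied another model of harmful tests. Özekici and Pliska [14] and Ayer, Alagoz and Stout [3] treated fallible screening by dynamic programming, and Lovejoy [12] gave general sufficient conditions for monotonicity under partial observation. Avrachenkov, Piunovskiy and Zhang [2] recently proved threshold optimality on general state spaces, for time-homogeneous problems in which the intervention resets and reveals the state. Li [10], completing work of MacPhee and Jordan [13], proved Ross's threshold conjecture for searching for a moving target. That problem has missed detections, but two hidden states and constant parameters. Dance and Silander [6] obtained threshold policies and evenly spaced schedules for observing a scalar Gaussian process.

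The results below require neither a reset nor a one-dimensional belief. They assume an exchange condition (E): of two consecutive periods, a negative inspection in the later one is the more reassuring. Proposition 2 gives simple sufficient conditions for (E).

- Theorem 1 extends Butler's theorem to any number of stages, with missed detections and aging, over finite and infinite horizons. It also orders all future inspections.
- Theorem 2 computes an exactly optimal finite-horizon schedule from rational data in polynomial time, with the number of stages part of the input.
- Theorem 3 characterizes the optimal inspection frequencies when the parameters are constant and a stability condition holds.

To our knowledge these results are new. Borrowed techniques are credited where they are used.

## 2. The Model

Inspections are permitted in the periods $t$ with $0\le t<n$, where $1\le n\le\infty$. Action $a=1$ is to inspect and action $a=0$ is to wait. The states are as follows.

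| State | Description |
|---|---|
| $0$ | sound |
| $1,\dots,m$ | stages of undetected impairment |
| detected | impairment found and under treatment |
| failed | failure, which is observed at once |

In period $t$ the device behaves in the following way.

1. Under action $a$, a sound device stays sound with probability $\lambda_{t,a}>0$ and enters stage $j$ with probability $f_{t,a}(j)$. Otherwise it fails.
2. A device in stage $i$ moves to stage $j$ with probability $Q_t(i,j)$. Otherwise it fails.
3. An inspection misses stage $i$ with probability $r_t(i)\in[0,1]$. There are no false alarms.
4. A device detected in period $t$ still makes that period's transition. If it reaches stage $j$, its expected remaining life is a given number $V_{t+1}(j)$.

Each period begun in working order earns one unit. We also allow an unobserved real penalty $b_t$ for inspecting a sound device; $b_t=0$ gives the pure lifetime criterion. If no further inspection is made, the expected remaining life is $u_t$ for a sound device and $U_t(i)$ in stage $i$. These are assumed finite.

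When $n=\infty$ we assume that $V_t$ and $b_t$ are bounded. We also assume that the probability of surviving $j$ more periods undetected is $O(\rho^j)$ for some $\rho<1$, uniformly in the period, state and actions.

Butler's model has $m=1$, $r_t=0$, $b_t=0$ and
$$\lambda_{t,a}=\delta(1-\alpha_a),\qquad f_{t,a}=\delta\alpha_a,\qquad Q_t=\delta(1-\beta),\qquad V_t=1+\delta(1-\gamma)V_{t+1}.$$
Here $0<\alpha_0<\alpha_1<1$, $0<\gamma<\beta<1$ and $0<\delta\le1$. For finite $n$ his device is destroyed at time $n$.

A decision is needed only while there has been neither failure nor detection. A deterministic policy from period $t$ on is therefore a *schedule*, that is, a binary word $w$ of length $n-t$. Randomized policies are mixtures of schedules.

We describe the observer's information by the row vector of *odds*
$$y(i)=\Pr\{\text{stage } i\}/\Pr\{\text{sound}\}.$$
Odds are always finite and nonnegative. Put $R_t=\operatorname{diag}(r_t)$, $M_{t,0}=Q_t$ and $M_{t,1}=R_tQ_t$. If period $t$ passes without failure or detection, the odds become
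$$T_{t,a}y=(yM_{t,a}+f_{t,a})/\lambda_{t,a}.$$
For a finite word $h$ begun in period $t$, let $T_{t,h}$ be the result of applying these maps in chronological order. Finally, define the column vector $g_t$ and the number $\kappa_t$ by
$$g_t=(I-R_t)Q_t(V_{t+1}-U_{t+1}),$$
$$\kappa_t=b_t+(\lambda_{t,0}-\lambda_{t,1})u_{t+1}+(f_{t,0}-f_{t,1})U_{t+1}.$$
They are the benefit of a single inspection to an impaired device and its harm to a sound one.

Let $F_t(y,w)$ be the expected advantage of $w$ over never inspecting, divided by the current probability that the device is sound. An optimal schedule is one that maximizes $F_t(y,\cdot)$.

**Proposition 1.**

i) With $F_n=0$ and $B_n=0$ when $n$ is finite,
$$F_t(y,aw)=a(yg_t-\kappa_t)+\lambda_{t,a}F_{t+1}(T_{t,a}y,w),\tag{1}$$
$$F_t(y,w)=F_t(0,w)+yB_t(w),\qquad\text{where}\quad B_t(aw)=ag_t+M_{t,a}B_{t+1}(w).\tag{2}$$

ii) If $n=\infty$, then $B_t$ is bounded, and altering $w$ after its first $j$ letters changes $F_t(y,w)$ by $O((1+\|y\|)\rho^j)$. In particular $F_t$ is jointly continuous, with the product topology on schedules.

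iii) Let $W_{t,a}(y)=\max_wF_t(y,aw)$ and $D_t=W_{t,1}-W_{t,0}$. Let $\sigma_t(y)$ be the schedule obtained by inspecting in each period $s\ge t$ exactly when $D_s$ is nonnegative at the current odds. Then $\sigma_t(y)$ is optimal.

*Proof.* The first term of (1) is the advantage of $a00\cdots$ over $000\cdots$. The schedules $aw$ and $a00\cdots$ have different outcomes only if the device reaches period $t+1$ undetected. On that event the sound and impaired states have normalized masses $\lambda_{t,a}$ and $\lambda_{t,a}T_{t,a}y$. This gives the second term.

The uniform survival bound gives the estimates in (ii), and iterating (1) gives (2). The maxima in (iii) exist by compactness. By (1), following $\sigma_t(y)$ for any finite number of periods and continuing optimally is optimal. Now apply (ii). □

## 3. Preliminary Analysis

We first order the schedules. Let $N_w(j)$ be the number of ones among the first $j$ letters of $w$. For words of equal length, write $w\ge w'$ if $N_w(j)\ge N_{w'}(j)$ for all $j$. Equivalently, for every $k$, the $k$th inspection comes no later under $w$ than under $w'$.

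A *raise* of a finite word increases exactly one of the numbers $N_w(j)$ by one. It either replaces an adjacent pair $01$ by $10$, or replaces a final $0$ by $1$.

**Lemma 1.** If $w\ge w'$ are finite words, then $w$ can be reached from $w'$ by raises. If they have equally many ones, only replacements of $01$ by $10$ occur.

*Proof.* Suppose $w\neq w'$. Among the $j$ with $N_{w'}(j)<N_w(j)$, choose one that minimizes $2N_{w'}(j)-j$. The $j$th letter of $w'$ is $0$, since otherwise $j-1$ would be a better choice. The next letter, if there is one, is $1$, since otherwise $j+1$ would be better. Hence $N_{w'}(j)$ can be raised without exceeding $N_w(j)$. Repeat. If the totals agree, the total is never raised. □

Next we order the odds. Write $y\succeq_t y'$ if
$$(y-y')B_t(w)\ \text{ is non-decreasing in } w.$$
By (2), this says that earlier inspection is worth at least as much at $y$ as at $y'$. The relation is reflexive, transitive and closed. Since
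$$\lambda_{t,a}(T_{t,a}y-T_{t,a}y')B_{t+1}(w)=(y-y')\bigl(B_t(aw)-ag_t\bigr),$$
it is preserved by updating:
$$y\succeq_t y'\quad\Longrightarrow\quad T_{t,a}y\succeq_{t+1}T_{t,a}y'.\tag{3}$$

Our main hypothesis is the *exchange condition*
$$T_{t,10}\,y\ \succeq_{t+2}\ T_{t,01}\,y\qquad\text{for all } y\ge0 \text{ and all } t \text{ with } t+2\le n.\tag{E}$$
It follows from four conditions on the data, each imposed whenever the periods involved are less than $n$. Inequalities between vectors are componentwise.

- **(C1)** $g_t\ge0$ and $g_t\ge Q_tg_{t+1}$. A single inspection of an impaired device is useful, and postponing it does not help.
- **(C2)** $r_{t+1}(j)\le r_t(i)$ whenever $Q_t(i,j)>0$. An impairment does not become harder to see.
- **(C3)** $\theta_t=\lambda_{t,1}/\lambda_{t,0}$ is non-decreasing. The chance that an inspection does damage does not grow with age.
- **(C4)** $c_t=T_{t,10}0-T_{t,01}0\ge0$. The exchange inequality holds componentwise for a device known to be sound.

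**Proposition 2.**

i) Under (C1) and (C2), $B_t(w)$ is non-decreasing in $w$. Hence $y\ge y'$ implies $y\succeq_t y'$.

ii) Conditions (C1)–(C4) imply (E).

iii) Butler's model satisfies (C1)–(C3). It satisfies (C4) if and only if $\alpha_0\ge\alpha_1\beta$.

*Proof.* (i) All the vectors $B_s(w)$ are nonnegative, and
$$B_s(10w)-B_s(01w)=g_s-Q_sg_{s+1}+(R_sQ_s-Q_sR_{s+1})Q_{s+1}B_{s+2}(w)\ge0.$$
Changing a final $0$ to $1$ adds $g_{n-1}\ge0$. A common prefix multiplies these differences by a nonnegative matrix. Lemma 1 now settles finite $n$, and truncation gives $n=\infty$.

(ii) We have
$$T_{t,10}y-T_{t,01}y=c_t+\frac{y\,(R_tQ_t/\theta_t-Q_tR_{t+1}/\theta_{t+1})\,Q_{t+1}}{\lambda_{t,0}\lambda_{t+1,0}}.$$
This is nonnegative by (C2)–(C4). Apply (i).

(iii) Conditions (C2) and (C3) are immediate. Condition (C1) follows from
$$V_t-U_t=\delta(1-\beta)(V_{t+1}-U_{t+1})+\delta(\beta-\gamma)V_{t+1}.$$
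For constant transition and detection probabilities,
$$\lambda_0\lambda_1c=f_1Q+\lambda_1f_0-f_0RQ-\lambda_0f_1.\tag{4}$$
In Butler's model the right side is $\delta^2(\alpha_0-\alpha_1\beta)$. □

Formula (4) is equally easy to use with many stages. Suppose that $\lambda_a=\delta(1-\alpha_a)$, $f_a=\delta\alpha_a\pi$ and $Q=\delta P$, where $\alpha_1\ge\alpha_0$ and $\pi$ is the distribution of the entry stage. Then (C4) holds provided
$$(\alpha_1-\alpha_0r(i))\,P(i,i)\ge\alpha_1-\alpha_0\qquad\text{whenever }\pi(i)>0.$$

**Lemma 2.** Assume (E). Let $h\ge h'$ be words of finite length $j\le n-t$ with equally many ones. If $y\succeq_ty'$, then $T_{t,h}y\succeq_{t+j}T_{t,h'}y'$.

*Proof.* By (3), $T_{t,h}y\succeq_{t+j}T_{t,h}y'$. By Lemma 1, $h$ is obtained from $h'$ by replacements of $01$ by $10$. Each replacement increases, in the order $\succeq$, the odds just after the pair, by (E). It therefore increases the final odds, by (3). □

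## 4. Determination of Optimal Inspection Policies

We begin with the form of the optimal policy. Like Li [10], we force the first action, let two trajectories follow the same rule afterwards, and relate the resulting words by adjacent exchanges. Li uses a contraction of the scalar log-odds to keep the two counts within one of each other. Here the counts are allowed to drift apart, because the odds need to be compared only when the counts meet.

**Lemma 3.** Assume (E), and suppose that $D_s$ is non-decreasing with respect to $\succeq_s$ for $t<s<n$. If $y\succeq_ty'$ and $a\ge a'$, then
$$a\,\sigma_{t+1}(T_{t,a}y)\ \ge\ a'\,\sigma_{t+1}(T_{t,a'}y').$$

*Proof.* Call the two schedules $w$ and $w'$. If the claim fails, let $s$ be the first period at whose end $w$ has made fewer inspections than $w'$. Then $s>t$, and in period $s$ the schedule $w$ waits while $w'$ inspects.

Their prefixes $h,h'$ over periods $t,\dots,s-1$ have equally many ones and satisfy $h\ge h'$. By Lemma 2,
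$$D_s(T_{t,h}y)\ge D_s(T_{t,h'}y')\ge0.$$
So $w$ inspects in period $s$, a contradiction. □

**Theorem 1.** Assume (E), and let $0\le t<n\le\infty$.

i) If $y\succeq_ty'$, then $D_t(y)\ge D_t(y')$. Thus inspection is optimal at $y$ whenever it is optimal at $y'$.

ii) If $y\succeq_ty'$, then $\sigma_t(y)\ge\sigma_t(y')$. Thus every future inspection comes at least as early from $y$ as from $y'$.

iii) Fix the initial odds and the dates of all inspections before period $t$ except the latest. There is a number $s^*\le\infty$ such that inspection is optimal in period $t$ if and only if the latest inspection was at least $s^*$ periods ago. It can be chosen so that it does not increase when the other inspections are moved earlier. If inspection is perfect, it can be chosen independently of the other inspections and the initial odds.

Under (C1)–(C4), parts (i) and (ii) apply whenever $y\ge y'$.

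*Proof.* (i) First let $n$ be finite, and use backward induction on $t$. Put $y_\tau=y'+\tau(y-y')$ for $0\le\tau\le1$. Each function $W_{t,a}(y_\tau)$ is the maximum of finitely many affine functions of $\tau$. Except at finitely many points it is differentiable, and its derivative is the slope of any affine function attaining the maximum.

By Proposition 1, the maximum is attained by $w^a_\tau=a\,\sigma_{t+1}(T_{t,a}y_\tau)$. Hence, with finitely many exceptions,
$$\frac{d}{d\tau}D_t(y_\tau)=(y-y')\bigl[B_t(w^1_\tau)-B_t(w^0_\tau)\bigr].\tag{5}$$
The induction hypothesis, which is empty for $t=n-1$, allows us to apply Lemma 3 with both odds equal to $y_\tau$. It gives $w^1_\tau\ge w^0_\tau$. So (5) is nonnegative by the definition of $\succeq_t$, and integration proves (i).

Now let $n=\infty$. Forbid inspection from period $L$ on. This leaves $g_s$ and $\kappa_s$ unchanged, and the new vectors $B_s(w)$ are the old vectors $B_s(w00\cdots)$. So every relation $\succeq_s$ valid in the infinite problem remains valid in the truncated one, and (E) is inherited. Apply the finite case and let $L\to\infty$, using Proposition 1(ii).

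(ii) By (i), the first action of $\sigma_t(y)$ is at least that of $\sigma_t(y')$. Apply Lemma 3.

(iii) Moving a past inspection earlier increases the history in the order $\ge$ and preserves its number of ones. By Lemma 2 and (i), this cannot decrease $D_t$. Take $s^*$ to be the least feasible elapsed time at which $D_t\ge0$, or $\infty$ if there is none. Moving the other inspections earlier can only enlarge the set of such times.

With perfect inspection, the current odds depend only on $t$ and the date of the latest inspection. The value of $s^*$ for histories with no other inspections then serves for all histories. □

By Proposition 2(iii), part (iii) contains both the finite- and infinite-horizon assertions of [5, Theorem 4].

When inspection is perfect, (C1) alone makes $D_t$ non-decreasing in each component of $y$. Indeed, in that case $B_t(1w)=g_t\ge B_t(0w')$ for all $w,w'$, so (5) is nonnegative for $y\ge y'$. This accounts for the reversed threshold of [5, Theorem 5], where the odds fall as time passes. With missed detections the situation is different.

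**Example.** Take $m=1$, $n=3$, $Q_t=\tfrac45$, $r_t=\tfrac12$, $(\lambda_{t,0},f_{t,0})=(1,0)$ and $(\lambda_{t,1},f_{t,1})=(\tfrac45,\tfrac15)$. Choose $V_t$ and $b_t$ so that $g_t=200$ and $(\kappa_0,\kappa_1,\kappa_2)=(196,160,125)$. Conditions (C1)–(C3) hold, and (1) gives the following values.

| $w$ | $F_0(y,w)$ | $w$ | $F_0(y,w)$ |
|---|---|---|---|
| 000 | $0$ | 100 | $200y-196$ |
| 001 | $128y-125$ | 101 | $264y-264$ |
| 010 | $160y-160$ | 110 | $280y-284$ |
| 011 | $224y-220$ | 111 | $312y-316$ |

At $y=1$ the only maximizers are $100$ and $011$, and the latter has the larger slope. Immediate inspection is therefore strictly optimal just below $y=1$ and strictly suboptimal just above it. So (E) cannot be omitted from Theorem 1.

We turn to computation. Let $n$ be finite, fix the initial odds $y$, and write $F(w)=F_0(y,w)$. We shall extend $F$ from the $2^n$ schedules to a concave function of $O(n^2)$ variables. The construction adapts Lovász's extension [11], and the decomposition of a flow into non-crossing paths (see [7]), to flows that lose mass along their arcs.

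Regard a schedule as the path through the nodes $(t,N_w(t))$. The arc $(t,k,a)$, for $0\le k\le t<n$, leads from $(t,k)$ to $(t+1,k+a)$. Let $Z$ be the polytope of nonnegative arc vectors $z$ with $z(0,0,0)+z(0,0,1)=1$ and
$$z(t,k,0)+z(t,k,1)=\lambda_{t-1,0}\,z(t-1,k,0)+\lambda_{t-1,1}\,z(t-1,k-1,1)\tag{6}$$
for $1\le t<n$. Terms for nonexistent arcs are zero. With $p=n(n+1)/2$, these are $p$ independent equations in $2p$ variables.

For a word $h$ begun in period $0$, put $\Lambda(h)=\prod_s\lambda_{s,h_s}$. Define $z^w\in Z$ by giving each arc of $w$ the value $\Lambda(h)$, where $h$ is the part of $w$ before that arc, and giving all other arcs the value zero. A *chain* is a totally ordered set of schedules.

**Lemma 4.**

i) Each $z\in Z$ has a unique representation $z=\sum\mu_wz^w$ as a convex combination whose support is a chain. For rational data it can be found in polynomial time.

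ii) Put $\Phi(z)=\sum\mu_wF(w)$. For each maximal chain $\mathcal C$ there is a unique affine function $\ell_{\mathcal C}$ on $Z$ with $\ell_{\mathcal C}(z^w)=F(w)$ for all $w\in\mathcal C$. Under (E), $\Phi=\min_{\mathcal C}\ell_{\mathcal C}$.

*Proof.* (i) Each member of a chain uses an arc that no smaller member uses. So the vectors $z^w$ of a chain are linearly independent.

Given $z$, start at $(0,0)$ and follow arcs on which $z$ is positive, choosing inspection whenever possible. By (6) this produces a full schedule $w$, and it is the largest schedule within the support of $z$. Subtract the largest multiple of $z^w$ that leaves a nonnegative vector. The remainder satisfies (6) and has smaller support. Repeating the step gives a decreasing chain and reaches zero within $2p$ steps. The coefficients sum to one by the equation at $(0,0)$.

In any representation on a chain, the top member is the largest schedule within the support of $z$. Since it has an arc of its own, its coefficient is the multiple just described. Uniqueness follows by induction. The coefficients are the unique solution of a linear system formed from $z$ and the $z^w$. Hence they, and all the remainders, have polynomial encoding length.

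(ii) By Lemma 1, consecutive members of a maximal chain differ by one raise. The sum $\sum_{j=1}^nN_w(j)$ runs from $0$ to $p$, so the chain has $p+1$ members. It therefore spans a full-dimensional simplex $\Delta_{\mathcal C}\subseteq Z$, and $\ell_{\mathcal C}$ is well defined. By (i), these simplices cover $Z$, and any two meet in the face spanned by their common vertices. Thus $\Phi$ is continuous and equals $\ell_{\mathcal C}$ on $\Delta_{\mathcal C}$.

Suppose that $\Delta_{\mathcal C}$ and $\Delta_{\mathcal C'}$ share a facet. The chains differ in one member, say $w\in\mathcal C$ and $w'\in\mathcal C'$, with common neighbours $w^-<w^+$. The words $w$ and $w'$ arise from $w^-$ by raising $N(i)$ and $N(j)$ respectively, where we may take $i<j$. The word $w^+$ arises by raising both.

The first raise requires letter $i+1$ of $w^-$ to be $1$, and the second requires letter $j$ to be $0$. Hence $j\ge i+2$. Cutting after letter $i+1$, we can write
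$$w^-=h'x',\qquad w=hx',\qquad w'=h'x,\qquad w^+=hx,$$
where $x\ge x'$, and where $h\ge h'$ have equally many ones. With $\mu=\Lambda(h')/\Lambda(h)$,
$$z^{w'}-z^{w^-}=\mu\,(z^{w^+}-z^{w}).$$
By Lemma 2, $T_{0,h}y\succeq_{i+1}T_{0,h'}y$. So (1) and (2) give
$$
\begin{aligned}
F(w')-F(w^-)&=\Lambda(h')\bigl[F_{i+1}(T_{0,h'}y,x)-F_{i+1}(T_{0,h'}y,x')\bigr]\\
&\le\Lambda(h')\bigl[F_{i+1}(T_{0,h}y,x)-F_{i+1}(T_{0,h}y,x')\bigr]\\
&=\mu\,[F(w^+)-F(w)].
\end{aligned}
$$
Since $w^-,w,w^+\in\mathcal C$, it follows that $\ell_{\mathcal C'}(z^{w'})=F(w')\le\ell_{\mathcal C}(z^{w'})$. The two affine functions agree on the common facet, and the two simplices lie on opposite sides of it. Therefore $\Phi=\min(\ell_{\mathcal C},\ell_{\mathcal C'})$ on their union.

Almost every segment in $Z$ avoids all faces of dimension at most $p-2$, and so passes between simplices only through common facets. Along such a segment $\Phi$ is locally concave, hence concave. By continuity $\Phi$ is concave on $Z$. A concave function lies below any affine function with which it agrees on a full-dimensional simplex. This proves (ii). □

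We use the following theorem of Grötschel, Lovász and Schrijver [8, Theorem 6.4.9]. Suppose a polyhedron is defined by rational inequalities, each of polynomial encoding length. Suppose also that one can decide in polynomial time whether a rational point belongs to it, and produce a separating inequality when it does not. Then a linear function can be maximized over the polyhedron exactly in polynomial time.

**Theorem 2.** Let $n$ be finite. Let the input consist of rational $y$ and rational $\lambda_{t,a},f_{t,a},Q_t,r_t,g_t,\kappa_t$ for each $t<n$.

i) For inputs satisfying (E), an optimal schedule can be computed in time polynomial in the length of the input.

ii) For unrestricted inputs the problem is NP-hard.

*Proof.* (i) Maximize $\xi$ over the polyhedron
$$\{(z,\xi):z\in Z,\ \xi\le\ell_{\mathcal C}(z)\text{ for every maximal chain }\mathcal C\}.$$
Each $\ell_{\mathcal C}$ is obtained by solving a linear system of polynomial size.

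To separate a point $(z,\xi)$, first test the constraints defining $Z$. If they hold, decompose $z$ by Lemma 4(i), and extend its chain to a maximal chain $\mathcal C$ by Lemma 1. By Lemma 4(ii), the single inequality $\xi\le\ell_{\mathcal C}(z)$ decides membership.

We thus find a maximizer of $\Phi$ in polynomial time. Since $\Phi(z)$ is an average of values of $F$, and $\Phi(z^w)=F(w)$, every schedule in the decomposition of this maximizer is optimal.

(ii) Given a graph on the vertices $0,\dots,n-1$, introduce one stage for each edge. Take $Q_t=I$, $f_{t,a}=0$, $\lambda_{t,a}=1$, $b_t=1$, $V_t(e)-U_t(e)=2$ and $y=(1,\dots,1)$. Let $r_t(e)$ be $0$ if $t$ is an end of $e$, and $1$ otherwise. Then $F(w)$ is twice the number of edges covered by the inspection dates, less the number of inspections. The optimal schedules are exactly the minimum vertex covers. □

Finally, let $n=\infty$ and let the data be independent of $t$. We drop the time subscripts. Note that $\lambda_0,\lambda_1<1$ by the survival bound. We add the stability condition that, for some $\rho<1$,
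$$\text{every product of } j \text{ factors from } \{M_0/\lambda_0,\ M_1/\lambda_1\} \text{ has norm } O(\rho^j),\tag{G}$$
uniformly in the choice of factors. This holds if $r(i)\le\lambda_1/\lambda_0$ for all $i$ and $Q$ has spectral radius below $\lambda_0$. In Butler's model it says that $\beta>\alpha_0$.

A *past* is a word $h$ that is infinite to the left. Let $y(h)$ be the limit of $T_x0$ as $x$ runs through longer and longer final blocks of $h$. By (G) the limit exists, is bounded and continuous in $h$, and satisfies
$$\|T_xy-y(hx)\|=O\bigl(\rho^{j}\,\|y-y(h)\|\bigr)\qquad\text{for words } x \text{ of length } j.\tag{7}$$

**Lemma 5.** Assume (E) and (G). If, for every $j$, the last $j$ letters of $h$ contain no more ones than the last $j$ letters of $h'$, then $y(h)\succeq y(h')$.

*Proof.* Let $x,x'$ be the final blocks of length $L$, and suppose $x'$ has $k$ more ones than $x$. The words $1^kx$ and $0^kx'$ have equally many ones. Comparing their final blocks shows that $1^kx\ge0^kx'$. Apply Lemma 2 with both odds zero, and let $L\to\infty$. □

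The gain from advancing an inspection by one period is $\Gamma(y,w)=F(y,10w)-F(y,01w)$. By (1) and (2),
$$\Gamma(y,w)=yg-\lambda_0(T_0y)g-(1-\lambda_0)\kappa+\lambda_0\lambda_1(T_{10}y-T_{01}y)B(w).\tag{8}$$
It is non-decreasing in $y$ with respect to $\succeq$, by the definition of that order. It is non-decreasing in $w$ by (E).

For irrational $\omega\in(0,1)$, let $\chi_\omega$ be the schedule with $\lfloor\omega(j+1)\rfloor$ ones among its first $j$ letters. This is the characteristic Sturmian word of slope $\omega$. Let $\tilde\chi_\omega$ be the past obtained by reversing it. Define the index
$$\nu(\omega)=\kappa+\frac{\Gamma(y(\tilde\chi_\omega),\chi_\omega)}{1-\lambda_0}.$$
By (8), the index does not depend on $\kappa$.

A past and a schedule together define a *count function* $N:\mathbb Z\to\mathbb Z$, where $N(0)=0$ and $N(t+1)-N(t)$ is the action in period $t$. We write $F(y,N)$ for the value of its schedule. The next lemma compares a count function with a discretized line by taking their pointwise maximum $\vee$ and minimum $\wedge$. Such comparisons are familiar from the theory of ground states of Aubry and Le Daeron [1].

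**Lemma 6.** Assume (E) and (G). Let $S(t)=\lfloor\omega t+\varphi\rfloor$ with $\omega\in(0,1)$ irrational, and let $N$ be a count function with past $h$. Put
$$\eta=(1-\lambda_0)(\nu(\omega)-\kappa),\qquad \Lambda_{t,k}=\lambda_0^{t-k}\lambda_1^{k-1},\qquad \varepsilon_t=K\rho^t\|y-y(h)\|,$$
where $K$ is a sufficiently large constant depending only on the data.

i) If $N(t)\ge S(t)$ for all $t\le0$, then
$$F(y,N\vee S)-F(y,N)\ge\sum_{t\ge1}\ \sum_{N(t)<k\le S(t)}\Lambda_{t,k}\,(\eta-\varepsilon_t).$$

ii) If $N(t)\le S(t)$ for all $t\le0$, then
$$F(y,N\wedge S)-F(y,N)\ge\sum_{t\ge1}\ \sum_{S(t)<k\le N(t)}\Lambda_{t,k}\,(-\eta-\varepsilon_t).$$

*Proof.* Every pair in either sum has $1\le k\le t$, so the sums converge absolutely.

(i) Fix $L$, and modify all schedules so that they inspect in every period from $L$ on. List the pairs $(t,k)$ of the sum with $t\le L$ in increasing order of $\psi=k-\omega t$. These values are distinct and at most $\varphi$.

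Starting from $N$, treat the pairs in turn, raising the count at $t$ from $k-1$ to $k$. After the step with value $\psi$, the resulting function is
$$N'(s)=\max\{N(s),\lfloor\omega s+\psi\rfloor\}\qquad(s\le L).$$
It is thus a count function with past $h$. Because it rises by one in every period from $L$ on,
$$N'(s)\ge k+\lfloor\omega(s-t)\rfloor\qquad\text{for all } s\in\mathbb Z.\tag{9}$$

Suppose $t<L$. The step replaces $01$ by $10$ in periods $t-1$ and $t$, and $N'(t-1)=k-1$, $N'(t+1)=k$. It changes $F$ by $\Lambda_{t,k}\Gamma(y',w')$, where $y'$ denotes the odds in period $t-1$ and $w'$ is the schedule from period $t+1$ on.

By (9), the first $j$ letters of $w'$ contain at least $\lfloor\omega(j+1)\rfloor$ ones. So $w'\ge\chi_\omega$. Let $h'$ be the entire past before period $t-1$. Again by (9), the number of ones among its last $j$ letters is
$$k-1-N'(t-1-j)\le-1-\lfloor-\omega(j+1)\rfloor=\lfloor\omega(j+1)\rfloor.$$
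So $y(h')\succeq y(\tilde\chi_\omega)$ by Lemma 5, and hence $\Gamma(y(h'),w')\ge\eta$. Since $B$ is bounded, (7) gives $\Gamma(y',w')\ge\eta-\varepsilon_t$.

There are at most $L$ steps with $t=L$. By Proposition 1(ii), their total effect tends to zero as $L\to\infty$, and so does the effect of the modification from period $L$ on. Summing the steps proves (i).

(ii) Now let all schedules wait from period $L$ on. Treat the pairs in decreasing order of $\psi$, lowering the count at $t$ from $k$ to $k-1$. Just before the step with value $\psi$, the count function is $\min\{N(s),\lfloor\omega s+\psi\rfloor\}$ for $s\le L$. It satisfies the reverse of (9).

For $t<L$ we therefore have $w'\le\chi_\omega$ and $y(\tilde\chi_\omega)\succeq y(h')$. The step changes $F$ by
$$-\Lambda_{t,k}\Gamma(y',w')\ge\Lambda_{t,k}(-\eta-\varepsilon_t).$$
Sum and let $L\to\infty$ as before. □

Define
$$\omega_-=\sup\{\omega:\nu(\omega)>\kappa\},\qquad\omega_+=\inf\{\omega:\nu(\omega)<\kappa\},$$
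with $\sup\emptyset=0$ and $\inf\emptyset=1$. By varying the penalty $b$, we may regard $\kappa$ as a free real parameter. This does not affect (E), (G) or $\nu$.

**Theorem 3.** Let $n=\infty$, let the data be constant in time, and assume (E) and (G).

i) For all initial odds and every optimal schedule, all limit points of $N(t)/t$ as $t\to\infty$ lie in $[\omega_-,\omega_+]$.

ii) The index $\nu$ is non-increasing. Hence $\omega_-=\omega_+$ for all but countably many $\kappa$.

iii) Let $\omega\in[\omega_-,\omega_+]$ and $0\le\varphi<1$. The evenly spaced schedule with count function $S(t)=\lfloor\omega t+\varphi\rfloor$ is optimal from the odds $y(h)$, where $h$ is the past of $S$.

iv) Suppose $R=rI$. Put $d=g-Qg$ and $e_l=\lambda_0\lambda_1\,c\,Q^{l-2}d$ for $l\ge2$. Then $e_l\ge0$, and, with $0^0=1$,
$$(1-\lambda_0)\,\nu(\omega)=J+\sum_{l\ge2}e_l\sum_{\omega l<k<l}r^{k-1}\bigl(\lambda_0^{k-l}\lambda_1^{-k}-1\bigr),\tag{10}$$
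where
$$J=f_1(\lambda_1I-rQ)^{-1}d-f_0g+\lambda_0\lambda_1\,c\,(I-rQ)^{-1}g.$$
If also $r>0$ and every $e_l$ is positive, then $\omega_-=\omega_+$ for every real $\kappa$. This frequency is then continuous in $\kappa$, takes every value in $[0,1]$, and is rational for almost every $\kappa$.

*Proof.* (i) Let $N$ be optimal, and suppose $\nu(\omega)>\kappa$. Give $N$ the past $\cdots000$. Choose $L\ge1$ so that $\varepsilon_t<\eta$ for $t>L$, and take $\varphi=-L$. Then $N(t)\ge S(t)$ for $t\le L$, so every term of the sum in Lemma 6(i) is positive. Optimality forces the sum to be empty. Thus $N(t)\ge\lfloor\omega t-L\rfloor$ for all $t$.

If $\nu(\omega)<\kappa$, use the past $\cdots111$, choose $L\ge1$ with $\varepsilon_t<-\eta$ for $t>L$, and take $\varphi=L$. Then $N(t)\le t\le S(t)$ for $t\le L$. Lemma 6(ii) gives $N(t)\le\omega t+L$ for all $t$. The two bounds prove (i).

(ii) Suppose $\omega<\omega'$ and $\nu(\omega)<\nu(\omega')$. Choose $\kappa$ strictly between these values. By the bounds just proved, an optimal schedule would satisfy
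$$\limsup N(t)/t\le\omega<\omega'\le\liminf N(t)/t,$$
which is impossible. If $\omega_-<\omega_+$, then $\nu=\kappa$ between these points. That can happen for only countably many $\kappa$.

(iii) Put $y=y(h)$. Suppose first that $\omega t+\varphi$ is never an integer. We claim that every schedule $N$ satisfies
$$F(y,N\vee S)\ge F(y,N)\qquad\text{and}\qquad F(y,N\wedge S)\ge F(y,N).\tag{11}$$

The first inequality is trivial if $\omega=0$. Otherwise take irrational $\omega'\uparrow\omega$, so that $\nu(\omega')\ge\kappa$. Let $S'(t)=\lfloor\omega't+\varphi\rfloor$, and give $N$ the past $h'$ of $S'$. By Lemma 6(i),
$$F(y,N\vee S')-F(y,N)\ge-K\|y-y(h')\|\sum_{1\le k\le t}\Lambda_{t,k}\,\rho^t.$$
As $\omega'\uparrow\omega$, we have $S'\to S$ pointwise and $y(h')\to y$. The first inequality follows by continuity. The second is trivial if $\omega=1$, and otherwise follows in the same way from Lemma 6(ii) with $\omega'\downarrow\omega$.

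Since $S=(N\vee S)\wedge S$, (11) gives $F(y,S)\ge F(y,N\vee S)\ge F(y,N)$. Only countably many values of $\varphi$ were excluded. They are obtained as limits from the right, using the continuity of $y(\cdot)$ and $F$.

(iv) Here $T_{10}y-T_{01}y=c$ for every $y$. Thus (8) becomes
$$\Gamma(y,w)+(1-\lambda_0)\kappa=yd-f_0g+\lambda_0\lambda_1\,cB(w).\tag{12}$$
Comparing a single inspection in period $j$ with one in period $j+1$, (E) gives $cQ^jd\ge0$. So $e_l\ge0$.

If $t_k$ is the date of the $k$th inspection, then $B(w)=\sum_kr^{k-1}Q^{t_k}g$. Substituting $g=\sum_{j\ge0}Q^jd$ gives
$$B(\chi_\omega)=\sum_{l\ge2}\ \sum_{1\le k<\omega l}r^{k-1}Q^{l-2}d=(I-rQ)^{-1}g-\sum_{l\ge2}\ \sum_{\omega l<k<l}r^{k-1}Q^{l-2}d.$$

Next let $x$ be the final block of length $L$ in $\tilde\chi_\omega$, and let it contain $q$ ones. By Lemma 1, $x$ is obtained from $0^{L-q}1^q$ by replacements of $01$ by $10$. There is one replacement for each pair $(l,k)$ with $2\le l\le L$ and $\omega l<k\le\min(l-1,q)$. It lowers the number of ones among the last $l-1$ letters from $k$ to $k-1$.

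That replacement is followed by $l-2$ letters, of which $k-1$ are ones. It therefore adds $c\,(rQ/\lambda_1)^{k-1}(Q/\lambda_0)^{l-k-1}$ to the final odds. Letting $L\to\infty$, which (G) permits, gives
$$y(\tilde\chi_\omega)=f_1(\lambda_1I-rQ)^{-1}+\sum_{l\ge2}\ \sum_{\omega l<k<l}r^{k-1}\lambda_0^{k+1-l}\lambda_1^{1-k}\,c\,Q^{l-2}.$$
Inserting the two series in (12) proves (10).

Under the final hypotheses, (10) is a convergent sum of downward jumps, with a positive jump at every rational in $(0,1)$. So $\nu$ is bounded and strictly decreasing. Its generalized inverse $\omega_-=\omega_+$ is therefore continuous and maps onto $[0,1]$. The jumps account for the whole variation of $\nu$, so the values of $\kappa$ giving an irrational frequency form a null set. □

Optimality of evenly spaced sequences has precedents in Hajek [9] and Dance and Silander [6]. The staircase in part (iv) resembles the one Bak and Bruinsma [4] found for a one-dimensional Ising model.

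## 5. Conclusions

Butler's inequality $\alpha_0\ge\alpha_1\beta$ can be read as a statement about exchanging two consecutive actions. In that form it carries his threshold theorem over to devices with many hidden stages, missed detections and aging. It also makes the finite-horizon problem solvable in polynomial time.

Missed detections do change the schedules themselves. When $r=0$, only the terms with $k=1$ remain in (10). The index then jumps only at the frequencies $1/l$, which correspond to inspecting every $l$ periods. Under the positivity hypotheses of Theorem 3(iv), every rational frequency is optimal over some interval of values of $\kappa$. A frequency of $2/5$, for example, is realized by alternating gaps of two and three periods, and no fixed inspection interval is then optimal.

Condition (E) is sufficient, and we do not claim that it is necessary in any given instance. Theorem 3 also needs (G), which Theorems 1 and 2 do not. False alarms, and spontaneous return to the sound state, lie outside the model.

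## References

1. Aubry, S., and P. Y. Le Daeron, "The Discrete Frenkel–Kontorova Model and Its Extensions I," *Physica D*, Vol. 8, 1983, pp. 381–422.
2. Avrachenkov, K., A. Piunovskiy and Y. Zhang, "Threshold Structure of Optimal Policies in Restart POMDPs," arXiv:2608.10936, 2026.
3. Ayer, T., O. Alagoz and N. K. Stout, "A POMDP Approach to Personalize Mammography Screening Decisions," *Operations Research*, Vol. 60, 2012, pp. 1019–1034.
4. Bak, P., and R. Bruinsma, "One-Dimensional Ising Model and the Complete Devil's Staircase," *Physical Review Letters*, Vol. 49, 1982, pp. 249–251.
5. Butler, D. A., "A Hazardous Inspection Model," Technical Report No. 187, Stanford University, 1977; also *Management Science*, Vol. 25, 1979, pp. 79–89. Theorem numbers refer to the report.
6. Dance, C. R., and T. Silander, "Optimal Policies for Observing Time Series and Related Restless Bandit Problems," *Journal of Machine Learning Research*, Vol. 20, 2019; arXiv:1703.10010.
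7. Danilov, V. I., A. V. Karzanov and G. A. Koshevoy, "Coherent Fans in the Space of Flows in Framed Graphs," *Proceedings of FPSAC*, 2012.
8. Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
9. Hajek, B., "Extremal Splittings of Point Processes," *Mathematics of Operations Research*, Vol. 10, 1985, pp. 543–556.
10. Li, Y., "A Proof of Ross's Conjecture for Two-Site Moving-Target Search," arXiv:2608.09368, 2026.
11. Lovász, L., "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, pp. 235–257.
12. Lovejoy, W. S., "Some Monotonicity Results for Partially Observed Markov Decision Processes," *Operations Research*, Vol. 35, 1987, pp. 736–743.
13. MacPhee, I. M., and B. P. Jordan, "Optimal Search for a Moving Target," *Probability in the Engineering and Informational Sciences*, Vol. 9, 1995, pp. 159–182.
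14. Özekici, S., and S. R. Pliska, "Optimal Scheduling of Inspections: A Delayed Markov Model with False Positives and Negatives," *Operations Research*, Vol. 39, 1991, pp. 261–273.
15. Wattanapanom, N., and L. Shaw, "Optimal Inspection Schedules for Failure Detection in a Model Where Tests Hasten Failures," *Operations Research*, Vol. 27, 1979, pp. 303–317.
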